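# The Message Complexity of Decentralized Sum-of-Nonconvex Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the minimization of a $\sigma$-strongly convex average of nonconvex $(\ell_1,\ell_2)$-smooth functions stored on a network of $m$ agents. Decentralized methods for this problem are analyzed in rounds, and every link carries a message in every round. We ask how many messages are needed. We define a quantity $\Gamma$ from the graph metric and the smoothness constants. For ill-conditioned problems, we prove that zero-respecting methods need $\Omega(\Gamma\sigma^{-1/2}\log(1/\epsilon))$ messages, on every connected graph and for all $\ell_1\le\ell_2$. We then give a nested accelerated method that attains this bound within a factor $O(e^{2\sqrt{\ln D}})$, where $D$ is the diameter. The factor is constant if balls of radius $r$ grow at least like $r^p$ with $p>4/3$. In particular, a square grid needs $\Theta(m^{3/4}\sqrt\kappa\log(1/\epsilon))$ messages at condition number $\kappa$, the same order as the complete graph. This equivalence can fail for every $p<4/3$.

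## 1 Introduction

In decentralized optimization, agents hold disjoint parts of a dataset and exchange information only with their neighbors. Communication is usually measured in rounds. When the cost is energy or total traffic, the relevant measure is the number of *messages*, that is, transmissions of one vector across one link.

This paper studies that measure for the problem

$$
\min_{x\in\mathbb R^d}F(x):=f(x)+\psi(x),\qquad f:=\frac1m\sum_{i=1}^m f_i,\qquad f_i:=\frac1n\sum_{j=1}^n f_{i,j}. \tag{1}
$$

Here $f$ and $\psi$ are convex, while the components $f_{i,j}$ of agent $i$ may be nonconvex. Such problems arise in shift-and-invert PCA (Garber et al. 2016). Liu and Low (2024) studied them on networks and proposed PMGT-KatyushaX. They closed by asking for methods that communicate less.

Known methods face one of two obstacles when messages are counted. (i) Gossip and spanning-tree methods involve all agents in every iteration, so they spend at least $m-1$ messages per iteration. (ii) Client-sampling methods contact only about $m^{3/4}\sqrt\kappa$ agents to halve the error. On a sparse graph, however, routing these contacts can cancel the saving.

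We show that the answer is governed by the cost $c(\delta)$ of estimating a gradient difference to accuracy $\delta$. The estimate is collected along a backbone tree, with occasional excursions to the agents outside it. The relevant graph quantity is $\Gamma=\max_\delta\sqrt\delta\,c(\delta)$. Our results are as follows.

- **A lower bound on every graph.** Theorem 4.1 gives $\Omega(\Gamma\sigma^{-1/2}\log(1/\epsilon))$ messages, with no logarithmic loss. It holds for each prescribed pair $\ell_1\le\ell_2$, even with unlimited message size and unlimited local gradient calls.
- **A nearly matching algorithm.** Nested-APG attains this bound within a factor $m^{o(1)}$ (Theorem 5.1). Its total number of stochastic first-order oracle (SFO) calls matches the single-machine bound of KatyushaX.
- **A critical exponent.** On graphs with growth exponent $p>4/3$, the bounds match up to constants and agree with those of the complete graph (Corollary 5.2). The threshold $4/3$ cannot be lowered.

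**Paper Organization.** Section 2 discusses earlier work, and Section 3 fixes the model. Section 4 states the lower bound. Section 5 gives the algorithm and its guarantee. Section 6 outlines the proofs, Section 7 works out examples, and Section 8 concludes. Full proofs are in the appendix.

## 2 Related Work

### 2.1 Communication in Decentralized Optimization

**Counting rounds.** Scaman et al. (2017) determined the round complexity for strongly convex local functions. They also analyzed accelerated gradient descent on a spanning tree. Mudag (Ye et al. 2023) and PMGT-KatyushaX (Liu and Low 2024) allow nonconvex local functions. Kovalev et al. (2026) and Yarmoshik and Klimenko (2026) gave round lower bounds in terms of the global condition number.

**Counting messages.** DADAO (Nabli and Oyallon 2023) and token methods (Hendrikx 2022) count individual transmissions for convex local functions. On a star, Lin et al. (2023) obtained nearly matching bounds of order $m+m^{3/4}\sqrt\kappa$, with $\kappa$ defined through average similarity. We know of no earlier method that keeps the exponent $3/4$ on a grid for Problem (1). Table 1 gives the comparison.

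| Method | Total SFO calls | Messages |
|---|---|---|
| PMGT-KatyushaX (Liu and Low 2024) | $O(mn^{3/4}\sqrt\kappa)$ | $\tilde O(m^{3/2}n^{1/4}\sqrt\kappa)$ |
| Mudag (Ye et al. 2023) | $O(mn\sqrt\kappa)$ | $\tilde O(m^{3/2}\sqrt\kappa)$ |
| Spanning-tree method (Scaman et al. 2017) | $O(mn\sqrt\kappa)$ | $O(m\sqrt\kappa)$ |
| KatyushaX on the $f_i$, routing batches of size $\sqrt m$ | $O(m^{3/4}n\sqrt\kappa)$ | $O(m\sqrt\kappa)$ |
| **Nested-APG (this paper)** | $O((mn)^{3/4}\sqrt\kappa)$ | $O(m^{3/4}\sqrt\kappa)$ |
| **Lower bound (this paper)** | $\Omega((mn)^{3/4}\sqrt\kappa)$ | $\Omega(m^{3/4}\sqrt\kappa)$ |

*Table 1: Leading terms for large $\kappa$ on the $\sqrt m\times\sqrt m$ grid, with $L=\ell_1=\ell_2=\kappa\sigma$. The factor $\log(1/\epsilon)$ is omitted.*

### 2.2 Stochastic Sum-of-Nonconvex Optimization

For $N$ components on one machine, KatyushaX (Allen-Zhu 2018) uses $O((N+N^{3/4}\sqrt\kappa)\log(1/\epsilon))$ gradients. Zhou and Gu (2019) proved a corresponding lower bound under average smoothness. For nonconvex and PL objectives, Peng, Tang, and Jia (2026) obtained tight bounds under individual smoothness by spreading each hidden direction over many components. Our hard instance also spreads directions. It must in addition keep the average convex and fit a given graph metric.

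The inequality propagated by our recursion is a variant of the one-epoch inequality of Allen-Zhu (2018). The algorithm also builds on Catalyst (Lin, Mairal, and Harchaoui 2015; Carmon et al. 2022), gradient sliding (Lan and Ouyang 2016; Kovalev et al. 2022), and nested variance reduction (Zhou, Xu, and Gu 2018). The backbone objective is modeled on rent-or-buy network design (Gupta, Kumar, and Roughgarden 2003). The greedy choice of balls in Appendix C is a standard device from facility location (Mettu and Plaxton 2003).

## 3 Preliminaries

### 3.1 Notations

The agents are the vertices of a connected undirected graph with $m\ge2$ vertices and diameter $D$. We write $\operatorname{dist}$ for graph distance and $\mathcal B(i,r)$ for a closed ball. For a subtree $\mathcal T$, possibly a single vertex, $|\mathcal T|$ is its number of edges. Norms are Euclidean, $N=mn$, and $x^*=\arg\min F$. We set $\operatorname{prox}_{\eta,\psi}(x)=\arg\min_z\{\psi(z)+\|z-x\|^2/(2\eta)\}$.

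### 3.2 Problem Formulation

**Definition 3.1.** A differentiable function $h$ is $(\ell_1,\ell_2)$-smooth if, for all $x$ and $z$,
$$
-\tfrac{\ell_2}{2}\|z\|^2\le h(x+z)-h(x)-\langle\nabla h(x),z\rangle\le\tfrac{\ell_1}{2}\|z\|^2 .
$$
We call the middle expression the *remainder* of $h$.

We use the assumptions of Liu and Low (2024). Each $f_{i,j}$ is $(\ell_1,\ell_2)$-smooth with $\ell_2\ge\ell_1$. The average $f$ is convex and $L$-smooth, and we may take $L\le\ell_1$. The function $\psi$ is proper, closed, convex and known to all agents. The objective $F$ is $\sigma$-strongly convex. We put $\ell=\sqrt{\ell_1\ell_2}$.

Methods start at $0$. An *$\epsilon$-solution* is a point with $F(x)-F(x^*)\le\epsilon\cdot\frac\sigma2\|x^*\|^2$.

**Definition 3.2.** Let
$$
\mathcal Q=\Big\{q\in[0,\ell_2^2]^m:\ \frac1m\sum_i q_i\le\ell_1\ell_2\Big\},\qquad
\rho(\mathcal T)=\max_{q\in\mathcal Q}\frac1m\sum_i\sqrt{q_i\operatorname{dist}(i,\mathcal T)} .
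$$
The backbone cost and the network constant are
$$
c(\delta)=\min_{\mathcal T}\Big\{|\mathcal T|+\frac{\rho(\mathcal T)^2}{\delta^2}\Big\},\qquad
\Gamma=\max_{0<\delta\le L}\sqrt\delta\;c(\delta).
$$

When $\ell_1=\ell_2$, we simply have $\rho(\mathcal T)=\frac\ell m\sum_i\sqrt{\operatorname{dist}(i,\mathcal T)}$. With $\bar\delta=\min\{L,\ell/\sqrt m\}$, Lemma A.2 gives, on every graph,
$$
\tfrac14\,m\sqrt{\bar\delta}\ \le\ \Gamma\ \le\ m\sqrt L. \tag{2}
$$

## 4 Lower Bound on the Number of Messages

We use a network version of the zero-respecting model of Carmon et al. (2020). Agent $i$ holds a set $Z_i$ of coordinates, initially empty. A run is a sequence of events of two kinds.

- In an *oracle call*, agent $i$ chooses $j$ and a point $x$ supported in $Z_i$. The support of $\nabla f_{i,j}(x)$ is added to $Z_i$.
- In a *message* from $i$ to a neighbor $i'$, all of $Z_i$ is added to $Z_{i'}$.

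The output must be supported in some $Z_i$. Events may be chosen adaptively, randomly, or with full knowledge of the instance. For $\psi=0$, the model contains all linear-span gradient methods, including those in Table 1.

**Theorem 4.1.** *There are absolute constants $C,c_0>0$ with the following property. Fix a connected graph, $n\ge1$, $0<\sigma\le L\le\ell_1\le\ell_2$, and $0<\epsilon\le1/64$. If $\Gamma/\sqrt\sigma\ge Cm$, there is an instance of (1) with $\psi=0$ on which every zero-respecting run that outputs an $\epsilon$-solution sends at least*
$$
c_0\,\frac{\Gamma}{\sqrt\sigma}\,\log\frac1\epsilon
$$
*messages. Without the condition on $\Gamma$, there is an instance that requires $\lfloor m/2\rfloor$ messages.*

**Remark 4.2.** By (2), the condition holds whenever $\bar\delta\ge16C^2\sigma$. If the condition fails, the second statement still gives $\Omega(m+\Gamma/\sqrt\sigma)$, so only the factor $\log(1/\epsilon)$ is lost.

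## 5 Nested-APG

### 5.1 The Algorithm

The agents know the graph and share a random seed. The iterates are kept by a leader $o$, chosen to minimize $\sum_i\sqrt{\operatorname{dist}(i,o)}$. Sampling and routing do not depend on the data, so every agent can compute the schedule. Each message is one vector in $\mathbb R^d$.

**Backbone Sampling.** Fix $\delta\le L$. Let $\mathcal T$ attain $c(\delta)$, let $q^*$ attain $\rho(\mathcal T)$, and put $d_i=\operatorname{dist}(i,\mathcal T)$. Define sampling intensities by
$$
\frac1{\pi_i}=m\delta^2\left(\frac{\sqrt{d_i/q_i^*}}{\rho(\mathcal T)}+\frac1{\ell^2}\right), \tag{3}
$$
where the first summand is $0$ if $d_i=0$. Select each component $(i,j)$ independently with probability $p_i=\min\{1,\pi_i/n\}$, and set
$$
\mathrm{Diff}_\delta(w,y)=\frac1N\sum_{(i,j)\text{ selected}}\frac{\nabla f_{i,j}(w)-\nabla f_{i,j}(y)}{p_i}.
$$
To evaluate this sum, join the leader and the selected agents to $\mathcal T$ by shortest paths, and take a spanning tree of the union. The points $w,y$ travel down this tree and partial sums travel up. This costs three messages per edge.

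**Nested Acceleration.** Level $j$ imitates a proximal step with parameter $\lambda_j$ by running an accelerated loop over level $j+1$. Deeper levels run more often, but use cheaper estimates. Fix $B\ge2$ and set $\lambda_0=\sigma/2$. While $\lambda_j<2L$, put $\lambda_{j+1}=\min\{8L,\hat\lambda_{j+1}\}$, where
$$
\hat\lambda_1=\max\{4\lambda_0,\ell/\sqrt N\},\qquad
\hat\lambda_2=\max\{4\lambda_1,\ell/\sqrt m\},\qquad
\hat\lambda_{j+1}=B^2\lambda_j\quad(j\ge2).
$$
Let $J$ be the first index with $\lambda_J\ge2L$. For $j<J$ we have $\lambda_{j+1}\ge4\lambda_j$, and we set
$$
T_j=\Big\lceil6\sqrt{\lambda_{j+1}/\lambda_j}\Big\rceil,\qquad
\delta_j=\frac1{18}\sqrt{\lambda_j\lambda_{j+1}/T_j}.
$$
These choices satisfy
$$
T_j\le7\sqrt{\lambda_{j+1}/\lambda_j},\qquad \lambda_j/34\le\delta_j\le L. \tag{4}
$$

> **Algorithm 1: Nested-APG**
>
> Set $y^0=0$. For $k=0,\dots,K-1$:
> 1. Collect $\nabla f(y^k)$ at the leader along a spanning tree.
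> 2. Let $y^{k+1}$ be the first output of $\mathrm{Step}_0(y^k,\nabla f(y^k))$.
>
> Broadcast $y^K$.

> **Algorithm 2: $\mathrm{Step}_j(y,g)$**
>
> If $j=J$, set $x=\operatorname{prox}_{1/\lambda_J,\psi}(y-g/\lambda_J)$ and return $(x,\lambda_J(y-x))$.
>
> Otherwise set $T=T_j$, $\mu=\frac89\lambda_j$, $A_t=\frac{9t^2}{\lambda_jT^2}$, $a_t=A_{t+1}-A_t$, $\gamma_t=1+\mu A_t$, and $x_0=z_0=y$. For $t=0,\dots,T-1$:
> 1. $w_t=\dfrac{A_t\gamma_{t+1}x_t+a_t\gamma_tz_t}{A_t\gamma_{t+1}+a_t\gamma_t}$
> 2. $g_t=g+\mathrm{Diff}_{\delta_j}(w_t,y)+\mu(w_t-y)$
> 3. $(x_{t+1},G_t)=\mathrm{Step}_{j+1}(w_t,g_t)$
> 4. $z_{t+1}=(\gamma_tz_t+a_t\mu w_t-a_tG_t)/\gamma_{t+1}$
>
> Return $(x_T,\lambda_j(y-z_T))$.

### 5.2 Main Theorem

**Theorem 5.1.** *Let $0<\epsilon\le1/2$, $K=\lceil\log_2(1/\epsilon)\rceil$ and $B=2e^{\sqrt{\ln D}}$. On every connected graph, Nested-APG satisfies $\mathbb E[F(y^K)-F(x^*)]\le\epsilon\cdot\frac\sigma2\|x^*\|^2$. In expectation it uses*
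$$
O\Big(\Big(m+e^{2\sqrt{\ln D}}\,\frac{\Gamma}{\sqrt\sigma}\Big)\log\frac1\epsilon\Big)
$$
*messages and, summed over all agents,*
$$
O\Big(\Big(N+\frac{\min\{N\sqrt L,\ N^{3/4}(\ell_1\ell_2)^{1/4}\}}{\sqrt\sigma}\Big)\log\frac1\epsilon\Big)
$$
*SFO calls.*

By Markov's inequality, one more epoch gives an $\epsilon$-solution with probability at least $1/2$. Theorem 4.1 therefore applies to the expected number of messages.

A graph has *growth $(p,\chi)$* if $|\mathcal B(i,r)|\ge\min\{m,\chi r^p\}$ for all vertices $i$ and integers $r\ge1$.

**Corollary 5.2.** *Suppose the graph has growth $(p,\chi)$ with $p>4/3$, and take $B=14^{p/(3p-4)}$. The accuracy and SFO bounds of Theorem 5.1 still hold, and the expected number of messages is*
$$
O_{p,\chi}\Big(\Big(m+\frac{\min\{m\sqrt L,\ m^{3/4}(\ell_1\ell_2)^{1/4}\}}{\sqrt\sigma}\Big)\log\frac1\epsilon\Big).
$$
*If $\bar\delta\ge16C^2\sigma$ and $\epsilon\le1/64$, no zero-respecting method achieves a smaller order on any graph with $m$ vertices.*

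## 6 Proof Sketch of Theorems 4.1 and 5.1

For the upper bound, we show that every level satisfies, in expectation, the inequality of a proximal gradient step of length $1/\lambda_j$ (Lemma B.1). Level $j$ needs gradient differences only to accuracy about $\lambda_j$. It runs about $\sqrt{\lambda_j/\sigma}$ times, so it costs about $\Gamma/\sqrt\sigma$ messages at most. Each level loses a constant factor. Balancing the number of levels against their spacing gives $e^{2\sqrt{\ln D}}$.

For the lower bound, let $\delta_*$ attain $\Gamma$. We construct weighted sets of agents such that a connected subgraph needs $\Omega(c(\delta_*))$ edges to meet most of the weight. A separation argument ensures that no agent is overloaded (Lemma C.2). We then build a convex chain of blocks with one coordinate per set. The next block stays hidden until one agent has collected most of the current block. Nonconvex terms that sum to zero ensure that only the agents of a set can reveal its coordinate (Lemma C.5). Every block thus costs $\Omega(c(\delta_*))$ messages, and $\Omega(\sqrt{\delta_*/\sigma}\log(1/\epsilon))$ blocks are needed.

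## 7 Examples

We consider small $\sigma$ and omit the common factor $\sigma^{-1/2}\log(1/\epsilon)$.

**Grids and Expanders.** Square grids, bounded-degree expanders and complete graphs have growth exponent at least $2$. When $L\ge\ell/\sqrt m$, each needs $\Theta(m^{3/4}\sqrt\ell)$ messages.

**Paths and Rings.** Lemma A.2(c) gives $c(L)=\Omega(m)$, so $\Gamma=\Theta(m\sqrt L)$. Accelerated gradient descent on a spanning tree is therefore optimal on these graphs.

**The Exponent $4/3$.** Let $1<p<4/3$ and $L=\ell_1=\ell_2$. The $a\times\lceil a^{p-1}\rceil$ grid has growth $(p,\chi)$ for a constant $\chi>0$. Lemma A.2(c) gives $c(L)=\Omega(a)$. This graph needs $\Omega(m^{1/p}\sqrt\ell)$ messages, so Corollary 5.2 fails below $4/3$.

**The Product $\ell_1\ell_2$ Does Not Determine the Cost.** Attach a path of length $m^{5/6}$ to the center of a star, with $m$ vertices in total. Fix $\ell$ and $L=\ell m^{-1/12}$.

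First let $\ell_1=\ell_2$, and write $k=\ell^2/\delta^2$. Taking $\mathcal T$ to be the center, the path, or the whole graph gives
$$
c(\delta)=O\big(\min\{k\sqrt m,\ m^{5/6}+k,\ m\}\big).
$$
Hence $\Gamma=O(m^{3/4}\sqrt\ell)$.

Now let $\ell_1=L$ and $\ell_2=m^{1/6}L$, which have the same product. Take $q_i=\ell_2^2$ on the path and $q_i=0$ elsewhere. A tree with at most $m^{5/6}/4$ edges leaves $\Omega(m^{5/6})$ path vertices at distance $\Omega(m^{5/6})$. Thus $c(L)=\Omega(m^{5/6})$ and $\Gamma=\Omega(m^{19/24}\sqrt\ell)$. The two message complexities differ by at least $m^{1/24-o(1)}$, although the two SFO bounds coincide.

## 8 Conclusions and Future Work

For zero-respecting methods and ill-conditioned problems, $\Gamma$ determines the message complexity of Problem (1) within a factor $m^{o(1)}$ on every graph. It does so within a constant factor on graphs with growth exponent above $4/3$.

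We do not know whether the factor $e^{2\sqrt{\ln D}}$ can be removed in general, and the lower bound does not cover methods outside the zero-respecting model. Our algorithm uses a leader and routes computed from a known graph. We have not bounded the cost of that offline computation, nor optimized latency or congestion. A method with the same message count that uses only local knowledge of the graph would be of interest.

---

# Appendix

Appendix A analyzes one gradient estimate. Appendix B proves the upper bounds, and Appendix C proves the lower bound. Appendix D treats objectives that are not strongly convex.

## A Theoretical Analysis of Backbone Sampling

### A.1 Established Results

**Lemma A.1** (Allen-Zhu 2018). *If $h$ is $(\ell_1,\ell_2)$-smooth and $\Delta=\nabla h(w)-\nabla h(y)$, then*
$$
\|\Delta\|^2\le(\ell_1-\ell_2)\langle\Delta,w-y\rangle+\ell_1\ell_2\|w-y\|^2 .
$$

This is cocoercivity for the convex, $(\ell_1+\ell_2)$-smooth function $h+\frac{\ell_2}2\|\cdot\|^2$. Since $\ell_2\ge\ell_1$, it implies $\|\Delta\|\le\ell_2\|w-y\|$. Averaged over all $N$ components, the first term on the right is nonpositive because $f$ is convex. Hence, for $w\ne y$,
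$$
\left(\frac1n\sum_j\frac{\|\nabla f_{i,j}(w)-\nabla f_{i,j}(y)\|^2}{\|w-y\|^2}\right)_{i=1}^m\in\mathcal Q. \tag{5}
$$

### A.2 Supporting Lemmas

**Lemma A.2.** *The function $c$ is continuous and nonincreasing. For $0<\delta\le\ell$:*

*(a) $c(\delta)\le\min\{m-1,\ D\ell^2/\delta^2\}$.*

*(b) $c(\delta)\ge m/4$ if $\delta\le\ell/\sqrt m$.*

*(c) $c(\delta)\ge\frac12\big(\frac1m\sum_i\sqrt{\operatorname{dist}(i,o)}\big)^2$.*

*(d) If $\mathcal T$ attains $c(\delta)$, then $\operatorname{dist}(o,\mathcal T)\le5c(\delta)$.*

*Proof.* The function $c$ is a minimum of finitely many continuous nonincreasing functions. For (a), use a spanning tree or a single vertex.

Let $\mathcal T$ attain $c(\delta)$ and put $d_i=\operatorname{dist}(i,\mathcal T)$. The constant vector $q_i=\ell^2$ lies in $\mathcal Q$, so $\frac1m\sum_i\sqrt{d_i}\le\rho(\mathcal T)/\ell$. If $k$ vertices lie outside $\mathcal T$ and $\delta\le\ell/\sqrt m$, then
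$$
c(\delta)\ge m-1-k+k^2/m\ge\tfrac34m-1\ge m/4 .
$$
This proves (b).

Comparing $o$ with any vertex of $\mathcal T$ gives
$$
\frac1m\sum_i\sqrt{\operatorname{dist}(i,o)}\le\sqrt{|\mathcal T|}+\frac{\rho(\mathcal T)}\delta .
$$
Averaging $\sqrt{\operatorname{dist}(o,\mathcal T)}\le\sqrt{\operatorname{dist}(i,o)}+\sqrt{d_i}$ over $i$ then gives $\sqrt{\operatorname{dist}(o,\mathcal T)}\le\sqrt{|\mathcal T|}+2\rho(\mathcal T)/\delta$. Cauchy–Schwarz yields (c) and (d). ∎

For positive intensities $\pi$, define $V(\pi)=\max_{q\in\mathcal Q}m^{-2}\sum_iq_i/\pi_i$.

**Lemma A.3.** *For $0<\delta\le L$, the intensities (3) are well defined and satisfy*
$$
V(\pi)\le2\delta^2,\qquad|\mathcal T|+\sum_i\pi_id_i\le c(\delta),\qquad\sum_i\pi_i\le\ell^2/\delta^2 .
$$
*Moreover, $\mathrm{Diff}_\delta(w,y)$ has mean $\nabla f(w)-\nabla f(y)$ and variance at most $2\delta^2\|w-y\|^2$. In expectation it uses at most $18c(\delta)$ messages and $2\min\{N,\ell^2/\delta^2\}$ SFO calls.*

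*Proof.* If $\mathcal T$ spans the graph, the three inequalities are immediate. Otherwise $\rho(\mathcal T)>0$. We have $q_i^*>0$ whenever $d_i>0$. If not, a small move toward the constant vector $\ell^2$ would increase the objective, since the square root has infinite slope at zero.

First-order optimality of $q^*$ gives, for all $q\in\mathcal Q$,
$$
\frac1m\sum_{i:d_i>0}q_i\sqrt{d_i/q_i^*}\le\frac1m\sum_i\sqrt{q_i^*d_i}=\rho(\mathcal T).
$$
So each summand of (3) contributes at most $\delta^2$ to $V(\pi)$. Keeping only the first summand gives $\sum_i\pi_id_i\le\rho(\mathcal T)^2/\delta^2$. Keeping only the second gives $\pi_i\le\ell^2/(m\delta^2)$.

The estimator is unbiased by construction. Since $1/p_i-1\le n/\pi_i$, independence and (5) bound its variance by $V(\pi)\|w-y\|^2$.

Agent $i$ is selected with probability at most $\pi_i$. By Lemma A.2(d), the routing tree has at most $6c(\delta)$ edges in expectation. The expected number of selected components is $\sum_inp_i\le\min\{N,\ell^2/\delta^2\}$. ∎

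## B Theoretical Analysis of Nested-APG

### B.1 One Level of the Recursion

Define $H_{y,g}(x)=F(x)+\langle g-\nabla f(y),x\rangle$. Its smooth part has gradient $g$ at $y$.

**Lemma B.1.** *For all $j\le J$, all $y,g\in\mathbb R^d$ and all $u\in\operatorname{dom}\psi$, the output $(x,G)$ of $\mathrm{Step}_j(y,g)$ satisfies*
$$
\mathbb E\Big[H_{y,g}(x)+\langle G,u-y\rangle+\frac{\|G\|^2}{2\lambda_j}+\frac{2\lambda_j}9\|x-y\|^2\Big]\le H_{y,g}(u). \tag{6}
$$

*Proof.* Write $H=H_{y,g}$ and $\lambda=\lambda_j$. We use downward induction on $j$.

For $j=J$ we have $G-g\in\partial\psi(x)$. Convexity and $L$-smoothness of $f$ give
$$
H(u)\ge H(x)+\langle G,u-y\rangle+(\lambda-L/2)\|x-y\|^2 .
$$
Since $\lambda-L/2\ge\frac34\lambda\ge\frac12\lambda+\frac29\lambda$, inequality (6) follows.

Now let $j<J$, $\lambda'=\lambda_{j+1}$ and $\Phi=H+\frac\mu2\|\cdot-y\|^2$.

*Step 1: one iteration.* Let $e_t$ be the error of $\mathrm{Diff}_{\delta_j}(w_t,y)$. Up to an additive constant,
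$$
H_{w_t,g_t}(x)=\Phi(x)-\tfrac\mu2\|x-w_t\|^2+\langle e_t,x-w_t\rangle .
$$
Apply the induction hypothesis conditionally on $e_t$ and the past. Use $\mu/2\le\lambda'/9$ and
$$
\langle e_t,z\rangle+\frac{\lambda'}9\|z\|^2\ge-\frac{9}{4\lambda'}\|e_t\|^2 .
$$
Then average over $e_t$ using Lemma A.3, and note that $9\delta_j^2/(2\lambda')=\lambda/(72T)$. Write $\mathbb E_t$ for expectation given the history before iteration $t$. For every $u\in\operatorname{dom}\psi$ determined by that history,
$$
\mathbb E_t\Big[\Phi(x_{t+1})+\langle G_t,u-w_t\rangle+\frac{\|G_t\|^2}{2\lambda'}\Big]+\frac\mu2\|u-w_t\|^2\le\Phi(u)+\frac{\lambda}{72T}\|w_t-y\|^2. \tag{7}
$$

*Step 2: the potential.* Put $v_t=(\gamma_tz_t+a_t\mu w_t)/\gamma_{t+1}$. The definition of $w_t$ gives $A_{t+1}w_t=A_tx_t+a_tv_t$. Also $a_t^2/A_{t+1}\le36/(\lambda T^2)\le1/\lambda'$. Expanding $z_{t+1}=v_t-a_tG_t/\gamma_{t+1}$ and using convexity of the squared norm, we get
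$$
\frac{\gamma_{t+1}}2\|z_{t+1}-u\|^2\le\frac{\gamma_t}2\|z_t-u\|^2+\frac{a_t\mu}2\|w_t-u\|^2+a_t\langle G_t,u-v_t\rangle+\frac{A_{t+1}}{2\lambda'}\|G_t\|^2 .
$$
Add $a_t$ times (7) at $u$ and, if $t\ge1$, $A_t$ times (7) at $x_t$. The terms in $G_t$ cancel. Define
$$
P_t(u)=A_t(\Phi(x_t)-\Phi(u))+\frac{\gamma_t}2\|z_t-u\|^2,\qquad P_0(u)=\tfrac12\|y-u\|^2 .
$$
Summing over the iterations gives
$$
\mathbb EP_t(u)\le\tfrac12\|y-u\|^2+\mathcal E_t,\qquad
\mathcal E_t:=\frac\lambda{72T}\sum_{s<t}A_{s+1}\mathbb E\|w_s-y\|^2. \tag{8}
$$

*Step 3: the noise.* Let $u^*=\arg\min\Phi$ and $R=\|y-u^*\|$. Strong convexity gives
$$
P_s(u^*)\ge\frac{\mu A_s}2\big(\|x_s-u^*\|^2+\|z_s-u^*\|^2\big). \tag{9}
$$
We show $\mathcal E_t\le R^2/2$ by induction on $t$. The term $s=0$ of $\mathcal E_t$ vanishes because $w_0=y$.

For $1\le s<t$, the induction hypothesis and (8) give $\mathbb EP_s(u^*)\le R^2$. Since $w_s$ is a convex combination of $x_s$ and $z_s$, (9) gives $A_s\mathbb E\|w_s-u^*\|^2\le2R^2/\mu$. Using $A_{s+1}\le\min\{4A_s,9/\lambda\}$, we obtain
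$$
A_{s+1}\mathbb E\|w_s-y\|^2\le\frac{16R^2}\mu+\frac{18R^2}\lambda=\frac{36R^2}\lambda .
$$
There are at most $T$ such terms, so $\mathcal E_t\le R^2/2$.

*Step 4: conclusion.* Since $\mu A_T=8$, (8) and (9) give $\mathbb E\|x_T-u^*\|^2\le R^2/4$. The triangle inequality in $L^2$ then gives $R^2\le4\mathbb E\|x_T-y\|^2$. Hence $\mathcal E_T\le2\mathbb E\|x_T-y\|^2$.

Insert this in (8), divide by $A_T=9/\lambda$, and use $\gamma_T=9$ and $\mu/2=4\lambda/9$. The result is
$$
\mathbb E\Big[H(x_T)+\frac{2\lambda}9\|x_T-y\|^2+\frac\lambda2\|z_T-u\|^2\Big]\le H(u)+\frac\lambda2\|y-u\|^2 .
$$
With $G=\lambda(y-z_T)$, this is (6). ∎

### B.2 Proof of Theorem 5.1

*Accuracy.* Apply (6) with $j=0$, $g=\nabla f(y^k)$ and $u=x^*$. Completing the square in $G$ gives
$$
\mathbb E[F(y^{k+1})-F(x^*)]\le\tfrac\sigma4\,\mathbb E\|y^k-x^*\|^2 .
$$
Together with $\frac\sigma2\|y^k-x^*\|^2\le F(y^k)-F(x^*)$, this proves the accuracy claim for every $B\ge2$.

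It remains to bound the cost of one epoch. The exact gradient takes $O(m)$ messages and $N$ SFO calls. By (4), the number of estimates made at level $j<J$ is
$$
T_0\cdots T_j\le7^{j+1}\sqrt{\lambda_{j+1}/\lambda_0}. \tag{10}
$$

*Messages.* Whenever they are defined, $\lambda_1$ and $\lambda_2$ are at most $16\lambda_0+8\bar\delta$. Levels $0$ and $1$ therefore use $O(m+m\sqrt{\bar\delta/\sigma})$ messages. By (2), this is $O(m+\Gamma/\sqrt\sigma)$.

Consider a level $j=2+k<J$. Then $\lambda_j=B^{2k}\lambda_2$ and $\ell/\sqrt m\le\lambda_2<2L$. In particular $\bar\delta\ge\ell/(2\sqrt m)$, so $m^{3/4}\sqrt\ell=O(m\sqrt{\bar\delta})=O(\Gamma)$. By (4), (10) and Lemma A.3, this level uses
$$
O\big(7^kB\,\sigma^{-1/2}\sqrt{\lambda_j}\;c(\lambda_j/34)\big) \tag{11}
$$
messages in expectation.

The definition of $\Gamma$ gives $\sqrt{\lambda_j}\,c(\lambda_j/34)=O(\Gamma)$. Lemma A.2(a) bounds the same quantity by $O(D\ell^2\lambda_j^{-3/2})=O(DB^{-3k}\Gamma)$. Let $k_0=\lceil\ln D/(3\ln B)\rceil$. Since $7/B^3\le7/8$,
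$$
B\sum_{k\ge0}7^k\min\{1,DB^{-3k}\}=O(B\,7^{k_0}).
$$
For $B=2e^{\sqrt{\ln D}}$ we have $k_0\le1+\frac13\sqrt{\ln D}$. The right side is thus $O(e^{2\sqrt{\ln D}})$.

*SFO calls.* Assume $J\ge1$. Level $0$ uses at most $2NT_0$ calls, where
$$
T_0=O\Big(1+\sqrt{\min\{L,\ell/\sqrt N\}/\sigma}\Big).
$$
For $1\le j<J$, the estimates in one invocation of $\mathrm{Step}_j$ use at most $2T_j\ell^2/\delta_j^2=O(\ell^2/\lambda_j^2)$ calls in expectation. There are at most $T_07^{j-1}\sqrt{\lambda_j/\lambda_1}$ invocations. If such a level exists, then $\ell^2/\lambda_1^2\le N$. Since $\lambda_j\ge4^{j-1}\lambda_1$, these levels together use
$$
O\Big(NT_0\sum_{j\ge1}(7/8)^{j-1}\Big)=O(NT_0)
$$
calls. Multiplying all costs by $K$ completes the proof. ∎

### B.3 Proof of Corollary 5.2

Fix an integer $r\ge1$, and take a maximal set of centers at pairwise distances greater than $2r$. Their balls of radius $r$ are disjoint, so there are at most $\max\{1,m/(\chi r^p)\}$ centers. Every vertex is within $2r$ of a center. Since the graph is connected, the centers can be joined into a tree by paths of length at most $4r+1$. Hence
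$$
c(\delta)\le5mr^{1-p}/\chi+2r\ell^2/\delta^2 .
$$
Put $s=m\delta^2/\ell^2$. Choose $r=\lceil s^{1/p}\rceil$ if $s\ge1$, and use $c\le m$ otherwise. In both cases,
$$
\sqrt\delta\,c(\delta)=O_\chi\big(m^{3/4}\sqrt\ell\;s^{1/p-3/4}\big).
$$
At $\delta=\lambda_{2+k}/34$ we have $s\ge B^{4k}/34^2$. Since $B^{3-4/p}=14$, the bound (11) becomes $O_{p,\chi}(2^{-k}m\sqrt{\bar\delta/\sigma})$. Summing over $k$ and adding levels $0$ and $1$ gives the upper bound. The last claim follows from Theorem 4.1 and (2). ∎

## C Theoretical Analysis of the Lower Bound

Let $\delta_*$ attain $\Gamma$. It exists because $c$ is continuous and bounded. Put $c_*=c(\delta_*)>0$.

### C.1 Spreading a Block over the Network

A *design* is a finite family $(\omega_u,\phi_u)_{u\in U}$ with the following properties:

- The weights $\omega_u$ are positive and sum to $1$.
- Each $\phi_u=(\phi_{iu})_{i=1}^m$ is nonnegative, with $\frac1m\sum_i\phi_{iu}=1$.

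The support of $\phi_u$ is the *cell* of $u$. Cells may overlap. The *load* of agent $i$ is $M_i=\sum_u\omega_u\phi_{iu}^2$. A design is *spread* if every connected subgraph with at most $c_*/16$ edges meets cells of total weight at most $3/4$. A single vertex counts as a connected subgraph.

**Lemma C.1.** *Let $\delta=\delta_*/36$, and let $\nu\in\mathbb R_+^m$ satisfy $\max_{q\in\mathcal Q}m^{-2}\langle\nu,q\rangle\le\delta^2$. Then some spread design has $m^{-2}\langle\nu,M\rangle\le1$.*

*Proof.* Let $\mathcal T$, $d_i$ and $\pi'$ be the tree, distances and intensities of Lemma A.3 for $\delta$. Define $\pi$ by $1/\pi_i=\nu_i+1/\pi_i'$. Then
$$
V(\pi)\le3\delta^2,\qquad|\mathcal T|+\sum_i\pi_id_i\le c(\delta)\le6c_*,
$$
where the last step uses the maximality of $\delta_*$. Taking $q_i=\ell^2$ and applying Cauchy–Schwarz gives $\sum_i\pi_i\ge\ell^2/V(\pi)\ge2$. We view $\pi$ as a measure on the vertices. Let $r_i$ be the smallest radius with $\pi(\mathcal B(i,r_i))\ge1$.

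*Step 1: the radii are small on average.* Take a walk of length $2|\mathcal T|$ through all vertices of $\mathcal T$. Place the mass of each agent at one visit to its nearest tree vertex. Cut the mass, in the order of the walk, into groups of mass in $[2,4)$, splitting atoms if needed.

Consider a group that spans length $s$ of the walk. Let $\Sigma$ be the sum of $d_i$ over the group, weighted by mass. By Markov's inequality, mass at least $1$ in the group has $d_i\le\Sigma$. Every member of the group therefore has $r_i\le d_i+s+\Sigma$. Summing over the groups gives
$$
\sum_i\pi_ir_i\le8|\mathcal T|+5\sum_i\pi_id_i\le48c_* .
$$

*Step 2: separated centers need a long tree.* Scan the agents by increasing $r_i$. Add $i$ to $U$ if it is farther than $4r_i$ from all earlier members of $U$. Then $\operatorname{dist}(i,U)\le4r_i$ for all $i$. Distinct $u,u'\in U$ satisfy $\operatorname{dist}(u,u')>4\max\{r_u,r_{u'}\}$.

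Let $W$ be the length of a minimum spanning tree $\mathcal M$ of $U$ in the graph metric. Some subtree $\mathcal T'$ of the graph contains $U$ and has at most $W$ edges. By Cauchy–Schwarz,
$$
\rho(\mathcal T')^2\le V(\pi)\sum_i\pi_i\operatorname{dist}(i,\mathcal T')\le3\delta^2\cdot192c_*=\tfrac49\delta_*^2c_* .
$$
Since $c_*\le W+\rho(\mathcal T')^2/\delta_*^2$, we get $W\ge c_*/2$. In particular $|U|\ge2$.

*Step 3: the design.* Let $\mathcal B_u=\mathcal B(u,r_u)$. Set $\phi_{iu}=m\pi_i/\pi(\mathcal B_u)$ for $i\in\mathcal B_u$, and $\phi_{iu}=0$ otherwise. Let $\omega_u$ be the total length of the edges of $\mathcal M$ at $u$, divided by $2W$. Then
$$
m^{-2}\langle\nu,M\rangle\le m^{-2}\sum_i\frac{M_i}{\pi_i}=\sum_u\frac{\omega_u}{\pi(\mathcal B_u)}\le1 .
$$

Suppose a connected subgraph with $E$ edges meets exactly the cells in $U'\subseteq U$. A walk of length at most $2E$ visits all these cells. The distance between $\mathcal B_u$ and $\mathcal B_{u'}$ is at least $\operatorname{dist}(u,u')/2$. Hence $U'$ has a metric spanning tree of length at most $4E$.

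The edges of $\mathcal M$ with both ends in $U'$ can be replaced by this tree without disconnecting $U$. By minimality of $\mathcal M$, their total length is at most $4E$. Therefore
$$
\sum_{u\in U'}\omega_u\le\frac{W+4E}{2W}\le\frac12+\frac{4E}{c_*}.
$$
This is at most $3/4$ when $E\le c_*/16$. ∎

**Lemma C.2.** *Some spread design has $\delta_*^2M\in2592\,\mathcal Q$.*

*Proof.* The set of load vectors of spread designs is convex, because designs can be mixed by taking a disjoint union and scaling the weights. It is nonempty by Lemma C.1.

Let $\delta=\delta_*/36$, and suppose this set misses $2\delta^{-2}\mathcal Q$. Loads are nonnegative, so it also misses $2\delta^{-2}\mathcal Q-\mathbb R_+^m$. A separating hyperplane gives a nonzero $\nu\ge0$ such that every spread design has
$$
\langle\nu,M\rangle\ge2\delta^{-2}\max_{q\in\mathcal Q}\langle\nu,q\rangle .
$$
Scale $\nu$ so that the maximum equals $m^2\delta^2$. Then $m^{-2}\langle\nu,M\rangle\ge2$ for all spread designs, which contradicts Lemma C.1. Finally, $2\cdot36^2=2592$. ∎

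### C.2 The Hard Instance

Fix the design of Lemma C.2, and let $e=(\sqrt{\omega_u})_{u\in U}$, a unit vector. For $y\in\mathbb R^U$, write $\alpha(y)=\langle e,y\rangle$ and $y^\perp=y-\alpha(y)e$. Call $y$ *light* if its support has weight at most $3/4$. A light vector has $\alpha(y)^2\le\frac34\|y\|^2$, and so
$$
|\alpha(y)|\le2\|y^\perp\|. \tag{12}
$$

**The convex chain.** For $(a,z)\in\mathbb R\times\mathbb R^U$, define
$$
\Lambda(a,z)=\max_{a',z'}\Big\{aa'+\langle z,z'\rangle-\tfrac12(|a'|+\|z'\|)^2-\tfrac12\big(|a'|^2+\|z'\|^2\big)\Big\}.
$$
This is the conjugate of a $1$-strongly convex function. It is convex and $1$-smooth, and its gradient is the maximizer. Taking $z'=0$ and checking the optimality conditions gives
$$
\Lambda(a,z)\ge\Lambda(a,0)=a^2/4,\qquad\nabla\Lambda(a,z)=(0,z/2)\ \text{ if }|a|\le\|z\|/2. \tag{13}
$$

The variable $x$ consists of blocks $x_1,\dots,x_{2S}\in\mathbb R^U$, with $S$ chosen later. With the constant block $x_0=e$, set
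$$
f_0(x)=\sum_{k=1}^{2S}\Lambda\big(\alpha(x_{k-1})-\alpha(x_k),\,4x_{k-1}^\perp\big).
$$
This function is convex and $16$-smooth. When all $x_k^\perp$ vanish, it reduces to the quadratic chain of Nesterov (2004).

**The nonconvex corrections.** For $b,r\in\mathbb R$ and $y,z\in\mathbb R^U$, define
$$
\varphi(b,y)=\Lambda(\alpha(y)-b,\,4y^\perp)-4b^2,\qquad
\beta(r,z)=\sum_u\sqrt{\omega_u}\,\frac{z_u^3}{z_u^2+\omega_ur^2},
$$
$$
\Xi(r,y,z)=\varphi(\beta(r,z)+r,\,y)-\varphi(\beta(r,z),\,y),
$$
with the convention $0/0=0$. Note that $\beta(0,z)=\alpha(z)$ and that $\varphi$ is $24$-smooth. We write $\varphi'$ for $\partial\varphi/\partial b$.

**Lemma C.3.** *The function $\Xi$ is $C_0$-smooth for an absolute constant $C_0$. Moreover:*

*(a) At $r=0$ we have $\nabla_y\Xi=\nabla_z\Xi=0$ and $\partial_r\Xi=\varphi'(\alpha(z),y)$.*

*(b) If $z_u=0$, then $\partial\Xi/\partial z_u=0$.*

*Proof.* The function $\zeta(a,s)=a^3/(a^2+s^2)$ is homogeneous of degree one and smooth away from the origin. So there is an absolute $C_1$ such that $\zeta$ is $C_1$-Lipschitz and $\|\nabla^2\zeta(a,s)\|\le C_1/|s|$ for $s\ne0$.

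We have $\beta=\sum_u\sqrt{\omega_u}\,\zeta(z_u,\sqrt{\omega_u}\,r)$. For any direction $(\dot r,\dot z)$,
$$
\sum_u(\dot z_u^2+\omega_u\dot r^2)=\|(\dot r,\dot z)\|^2 .
$$
It follows that $\beta$ is $C_1$-Lipschitz, by Cauchy–Schwarz, and that $\|\nabla^2\beta\|\le C_1/|r|$ for $r\ne0$.

Put $\Delta=\varphi'(\beta+r,y)-\varphi'(\beta,y)$. This function is $O(1)$-Lipschitz, and $|\Delta|\le24|r|$. For $r\neq0$,
$$
\nabla_{r,z}\Xi=\Delta\,\nabla\beta+\big(\varphi'(\beta+r,y),\,0\big),\qquad
\nabla_y\Xi=\nabla_y\varphi(\beta+r,y)-\nabla_y\varphi(\beta,y).
$$
All terms other than $\Delta\nabla\beta$ are globally $O(1)$-Lipschitz. The product $\Delta\nabla\beta$ is $O(1)$-Lipschitz on each open half-space $\pm r>0$, because $\|\nabla\beta\|\le C_1$ and $|\Delta|\,\|\nabla^2\beta\|\le24C_1$. It tends to zero as $r\to0$.

The gradient thus extends to a globally $O(1)$-Lipschitz field. Since $\Xi$ is continuous, it is differentiable on $r=0$ as well, with this field as its gradient. This proves smoothness and (a). Part (b) follows from (a) if $r=0$, and from $\partial_a\zeta(0,s)=0$ if $r\ne0$. ∎

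Let $b_{iu}=\min\{\ell_2/\delta_*,\phi_{iu}\}$. When $\phi_{iu}>0$, let $\theta_{iu}=b_{iu}/(\sqrt{\omega_u}\,\phi_{iu})$. Define
$$
h_i(x)=\sum_{k=1}^{2S}\ \sum_{u:\phi_{iu}>0}\frac{\sqrt{\omega_u}\,\phi_{iu}}{\theta_{iu}}\;\Xi(\theta_{iu}x_{k,u},\,x_{k-1},\,x_k),
$$
$$
s_i=\sum_{u:\phi_{iu}>0}\frac{\omega_u\phi_{iu}^2}{b_{iu}},\qquad
Q_i(x)=\frac{C_0}2\sum_{k=1}^{2S}\sum_{u}(b_{iu}+2s_i)\,x_{k,u}^2 .
$$
With $\eta=c_1\delta_*$ for a small absolute constant $c_1$, the instance is
$$
f_{i,j}=f_i=\frac\sigma2\|\cdot\|^2+\eta\Big(f_0+(h_i-Q_i)-\frac1m\sum_{i'}(h_{i'}-Q_{i'})\Big). \tag{14}
$$
Its average is $f=\frac\sigma2\|\cdot\|^2+\eta f_0$.

**Lemma C.4.** *If $c_1$ is small enough and $\eta\ge2\sigma$, then $f$ is $\sigma$-strongly convex and $L$-smooth, and every $f_i$ is $(\ell_1,\ell_2)$-smooth.*

*Proof.* The function $f$ is $\sigma$-strongly convex and $17\eta$-smooth, and $\delta_*\le L$. This gives the first claim.

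By Lemma C.3, the remainder of $h_i$ in a direction $z$ is at most
$$
\frac{C_0}2\sum_k\Big(\sum_ub_{iu}z_{k,u}^2+s_i\big(\|z_{k-1}\|^2+\|z_k\|^2\big)\Big)\le Q_i(z)
$$
in absolute value, where $z_0=0$. The remainder of $h_i-Q_i$ therefore lies in $[-2Q_i(z),0]$.

The definition of $b_{iu}$ gives
$$
s_i\le\frac{\delta_*M_i}{\ell_2}+\sum_u\omega_u\phi_{iu}.
$$
The last sum is at most $\sqrt{M_i}$, and its mean over $i$ is $1$. The mean of $b_{iu}$ over $i$ is at most $1$. Lemma C.2 and $\delta_*\le\ell_1$ now give, for all $i$ and $u$,
$$
b_{iu}+2s_i=O(\ell_2/\delta_*),\qquad\frac1m\sum_{i'}(b_{i'u}+2s_{i'})=O(\ell_1/\delta_*).
$$
So the remainder of $f_i$ is at least $-2\eta Q_i(z)\ge-O(c_1\ell_2)\|z\|^2$. It is at most
$$
\frac{17\eta}2\|z\|^2+\frac{2\eta}m\sum_{i'}Q_{i'}(z)=O(c_1\ell_1)\|z\|^2 .
$$
A small absolute $c_1$ completes the proof. ∎

**Lemma C.5.** *Let $1\le k<2S$. Suppose $x_k$ is light and all later blocks are zero. Then $\nabla f_i(x)$ vanishes on all blocks after $k$. Moreover, $\partial f_i/\partial x_{k,u}=0$ whenever $x_{k,u}=0$ and $\phi_{iu}=0$.*

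*Proof.* The explicit quadratic terms in (14) are diagonal, so their partial derivatives vanish at zero coordinates. It suffices to treat $f_0+h_i-\frac1m\sum_{i'}h_{i'}$.

By (12) and (13), term $k+1$ of $f_0$ has gradient $8x_k^\perp$ in block $k$ and zero elsewhere. Later terms have zero gradient. Hence $\nabla f_0$ vanishes after block $k$, and
$$
\nabla_{x_k}f_0=8x_k+\varphi'(\alpha(x_k),x_{k-1})\,e. \tag{15}
$$

A term of $h_i$ with index $k'>k$ is evaluated at $r=0$ and $z=0$. Since $x_{k'-1}$ is light, (12) and (13) give $\varphi'(0,x_{k'-1})=0$. By Lemma C.3(a), this term has zero gradient. Terms with index $k'\le k$ do not involve later blocks. This proves the first claim.

Now let $x_{k,u}=0$. Only terms of $h_i$ with index $k$ can contribute to $\partial h_i/\partial x_{k,u}$. By Lemma C.3(b), the third argument of $\Xi$ contributes nothing. The first argument involves $x_{k,u}$ only in the term for $u$. Lemma C.3(a) and (15) give
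$$
\frac{\partial h_i}{\partial x_{k,u}}=\sqrt{\omega_u}\,\phi_{iu}\,\varphi'(\alpha(x_k),x_{k-1})=\phi_{iu}\frac{\partial f_0}{\partial x_{k,u}} .
$$
Since $\phi_{iu}$ has mean $1$ over $i$, we obtain $\partial f_i/\partial x_{k,u}=\eta\,\phi_{iu}\,\partial f_0/\partial x_{k,u}$. This proves the second claim. ∎

### C.3 Proof of Theorem 4.1

Since $\Gamma\le m\sqrt{\delta_*}$, the hypothesis gives $\delta_*\ge C^2\sigma$. We take $C^2=2/c_1$, so that $\eta\ge2\sigma$ and Lemma C.4 applies.

*Step 1: many blocks are needed.* Let $\xi\in(0,1)$ solve $\xi+\xi^{-1}-2=2\sigma/\eta$. Then
$$
\ln(1/\xi)\le\xi^{-1/2}-\xi^{1/2}=\sqrt{2\sigma/\eta}\le1 .
$$
Choose
$$
S=\Big\lceil\frac{\ln(1/\epsilon)}{4\ln(1/\xi)}\Big\rceil .
$$
Since $\epsilon\le1/64$, we have $S\ge2$.

By (13), the minimizer of $f$ has blocks $x_k^*=\alpha_ke$, where $(\alpha_k)$ minimizes
$$
\frac\eta4\sum_{k=1}^{2S}(\alpha_{k-1}-\alpha_k)^2+\frac\sigma2\sum_{k=1}^{2S}\alpha_k^2,\qquad\alpha_0=1 .
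$$
The optimality equations give
$$
\alpha_k=\frac{\xi^k+\xi^{4S+1-k}}{1+\xi^{4S+1}}\in[\xi^k,2\xi^k].
$$
Thus $\|x^*\|^2\le8\sum_{k=1}^S\xi^{2k}$. If $x_k=0$ for all $k\ge S$, then
$$
\|x-x^*\|^2\ge\xi^{2(S-1)}\sum_{k=1}^S\xi^{2k}>\frac{\sqrt\epsilon}8\|x^*\|^2\ge\epsilon\|x^*\|^2 .
$$
By strong convexity, such a point is not an $\epsilon$-solution.

*Step 2: every block costs messages.* Fix a run that outputs an $\epsilon$-solution. For $1\le k<S$, let $\tau_k$ be the first event after which some agent holds coordinates of block $k$ with total weight above $3/4$. Put $\tau_0=0$.

Induction over the events, using Lemma C.5, shows two facts up to and including event $\tau_k$:

- No agent holds a coordinate of a block after $k$.
- An oracle call of agent $i$ can add the coordinate $(k,u)$ only if $i$ lies in the cell of $u$.

The first fact and Step 1 imply $\tau_0<\tau_1<\dots<\tau_{S-1}<\infty$.

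Call the events in $(\tau_{k-1},\tau_k]$ phase $k$. At its start, nobody holds a coordinate of block $k$. At its end, some agent $i$ holds such coordinates with total weight above $3/4$. Each of them was revealed in its own cell and carried to $i$ by messages of this phase.

Consider the graph formed by the edges used in phase $k$. The component of $i$ meets cells of total weight above $3/4$. Since the design is spread, this component has more than $c_*/16$ edges. The phases are disjoint, so the run sends at least
$$
\frac{(S-1)c_*}{16}\ge\frac{Sc_*}{32}\ge\frac{\sqrt{c_1/2}}{128}\cdot\frac{\Gamma}{\sqrt\sigma}\ln\frac1\epsilon
$$
messages.

*Step 3: the bound $\lfloor m/2\rfloor$.* On $\mathbb R^m$, take $f_{i,j}(x)=\frac\sigma2\|x-\mathbf e_i\|^2$, where $\mathbf e_i$ is the $i$-th basis vector. Every coordinate of $x^*$ equals $1/m$, so an $\epsilon$-solution has more than $m/2$ nonzero coordinates. Only agent $i$ can reveal coordinate $i$. Hence at least $\lfloor m/2\rfloor$ agents must send a message. ∎

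**Remark C.6.** The same construction gives the SFO lower bound in Table 1. Apply Section C.2 to the $N$ components in place of the $m$ agents. Use singleton cells of weight $1/N$, and replace $\delta_*$ by $\min\{L,\ell/\sqrt N\}$. Every load equals $N$, so the load bound of Lemma C.2 holds. Each phase now contains more than $3N/4$ oracle calls. The SFO bound of Theorem 5.1 is therefore optimal for zero-respecting methods when $\min\{L,\ell/\sqrt N\}\ge C^2\sigma$ and $\epsilon\le1/64$.

## D Extension to General Convex Functions

Lemma B.1 does not use strong convexity of $F$. Suppose $F$ is convex and has a minimizer with $\|x^*\|\le R$. Run one epoch with $\lambda_0=2\epsilon/R^2$. Then (6) gives $\mathbb E[F(y^1)-F(x^*)]\le\epsilon$. The counts in Section B.2 apply with $2\lambda_0$ in place of $\sigma$. In expectation, the method uses
$$
O\Big(m+e^{2\sqrt{\ln D}}\,\frac{\Gamma R}{\sqrt\epsilon}\Big)\ \text{ messages}\qquad\text{and}\qquad
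O\Big(N+\frac{N^{3/4}(\ell_1\ell_2)^{1/4}R}{\sqrt\epsilon}\Big)\ \text{ SFO calls}.
$$
Under the growth condition of Corollary 5.2, and with its choice of $B$, the factor $e^{2\sqrt{\ln D}}$ is replaced by a constant depending on $p$ and $\chi$.
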